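# Zero-Error Multilevel Group Testing with Many Defectives: An Asymptotically Optimal Sparse-graph Code for $L\ge 7$

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multilevel group test reports the number of defective items in a pool, truncated at a level $L$. Sparse-graph codes are known to find most of $K$ defectives among $n$ items, with high probability, from $\mathcal O(K\log n)$ such tests. We study the cost of removing both the missed items and the failure probability, for fixed $L$ and $\sqrt n\ln^2 n\le K=o(n)$. For every $L\ge7$, we prove that the minimum number of non-adaptive tests is $\big(\frac{9}{3L+4}+o(1)\big)n$. The lower bound holds for all designs, with no restriction on pool sizes. It is attained by a sparse-graph code built from chains of triangles, with a linear-time peeling decoder. In the same range of $K$, individual testing is asymptotically optimal if and only if $L\le2$. For $3\le L\le 6$ we do not determine the constant, but our bounds are within $11\%$ of each other.**

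## I. Introduction

In group testing, $K$ defective items are to be identified among $n$ items by testing pools [1]. A classical test reveals whether its pool contains a defective. A multilevel test counts the defectives in its pool, but saturates at $L$.

Abdalla, Reisizadeh and Pedarsani [2] adapted the SAFFRON framework [3] to multilevel tests. Their algorithm misses a small fraction of the defectives, and its guarantee holds with high probability. We ask how well any scheme can do if it must recover every defective set exactly.

### A. Our Contributions

Let $L$ be fixed and $\sqrt n\ln^2n\le K=o(n)$. For $L\ge3$, we construct a zero-error scheme with $\big(\frac9{3L+4}+o(1)\big)n$ tests. We prove that no design has a smaller leading constant when $L\ge7$. For $3\le L\le6$, we prove the lower bound $\big(\frac{27}{8L+19}-o(1)\big)n$. For $L\le2$, we show that $(1-o(1))n$ tests are necessary.

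The constant has a simple interpretation. Placing every item in three pools of size $L$ takes $3n/L$ tests. Some items can be placed in only two pools, and there is room for $4/3$ such items per test. This gives $Lm=3n-\frac43m$. The main work is to show that nothing is gained from pools that can saturate or from items that are tested only once.

### B. Related Work

For $L=1$, Bassalygo's bound shows that individual testing is optimal once $K$ exceeds a constant multiple of $\sqrt n$ [4]. For $K=o(\sqrt n)$, the Kautz–Singleton construction uses $o(n)$ tests [5]. Hence our lower restriction on $K$ is necessary up to a logarithmic factor.

Multilevel tests are a special case of semi-quantitative tests [6]. The closest work is by Kowalski and Pajak [7]. For zero-error recovery of at most $K$ defectives, they prove a lower bound containing the term $\Omega(\min\{(K/L)^2,n/L\})$ and an upper bound $\mathcal O(\min\{n,(K+n/L)\log n\})$. Applying Lindström's coin-weighing matrices [8] to blocks of $L$ items gives $\mathcal O(n/\log L)$ tests. If pools are restricted to size $L$, about $2n/(L+1)$ tests are needed even for one defective [9]. To our knowledge, the leading constant in our range was not known for any $L\ge2$. The small-error criterion is studied for classical tests in [10]–[12] and for threshold tests in [13].

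We borrow several ideas. Hiding items behind other defectives is the basis of [4], [7], [10]. The removal of very large pools and heavily tested items follows [11], [12]. Decoding by expansion is from [14], and reading an item from the parity of a sum of counts is familiar from coin weighing. The limiting role of degree-two variables is known for binary LDPC codes [15]. Lemma 3 uses the ball-growing argument of [16].

### C. Notation

Vectors and matrices are written in bold, and $[n]=\{1,\dots,n\}$. Asymptotics are for $n\to\infty$, and implied constants may depend on $L$ and on a fixed $\delta>0$. Graphs may have parallel edges, which form cycles of length two. A *trail* is a walk that repeats no edge. A *figure-eight* consists of two odd cycles with exactly one common node.

## II. Problem Statement

Let $\mathbf x\in\{0,1\}^n$ indicate the defective items. A design is a matrix $\mathbf A\in\{0,1\}^{m\times n}$, whose rows we identify with pools $T\subseteq[n]$. The result of test $T$ is

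$$y_T=\min\Big\{\sum_{i\in T}x_i,\;L\Big\}.\tag{1}$$

The design is *zero-error* if distinct vectors of weight $K$ have distinct results. Let $m^*(n,K,L)$ be the least number of tests in such a design. Our lower bounds hold when $K$ is known exactly, while our algorithm needs only an upper bound on $K$.

## III. Review of Sparse-graph Codes for Multilevel Group Testing

The design of [2] connects each item to a constant number of bundles, each consisting of $6\log n$ tests. A bundle with at most $2L$ defectives reveals its last defective once the others are known. The decoder applies this rule repeatedly.

**Theorem 1.** *[2] For every $\epsilon>0$ there is a constant $C(\epsilon,L)$ such that $6C(\epsilon,L)K\log n$ tests suffice to recover at least $(1-\epsilon)K$ defectives with probability $1-\mathcal O(K/n^2)$.*

The error floor $\epsilon$ comes from defectives whose bundles are all overloaded. Our design keeps the peeling decoder but uses pools that cannot be overloaded.

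## IV. Main Results

We first describe the design and its decoder, and then prove the lower bound.

### A. Iterative Algorithm for Zero-Error Recovery

Let $L\ge3$. We view a test as a node with $L$ slots, and an item in exactly two tests as an edge.

**Definition 1.** A *chain* consists of $t$ disjoint triangles, with consecutive triangles joined by an edge called a *bridge*. No node meets two bridges.

A chain has $3t$ tests, $4t-1$ edges and $F=(3L-8)t+2$ unused slots. Take three groups of $G$ chains each, and $GF$ further items called *triples*. For each group, match the triples to its unused slots by an independent uniformly random bijection. The design has $9tG$ tests and $((3L+4)t-1)G$ items.

**Lemma 1.** *With probability at least $1/2$, every set of $u$ triples with $1\le u\le G/(15F)^2$ meets more than $3u/2$ chains.*

*Proof:* Fix $u$ triples and $w=\lfloor3u/2\rfloor$ chains, of which $w_j$ are in group $j$. The triples all lie in these chains with probability at most $\prod_j(w_j/G)^u\le(w/3G)^{3u}$. The union bound for size $u$ is therefore

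$$\Big(\frac{eGF}{u}\Big)^u\Big(\frac{3eG}{w}\Big)^w\Big(\frac w{3G}\Big)^{3u}\le\big(5F\sqrt{u/G}\big)^u\le3^{-u}.$$

Summing over $u$ proves the lemma. ■

Fix a design with this property. The decoder has three phases.

1. Call a chain *active* if it has a nonzero result. A triple is a *candidate* if its three chains are active. All other triples are non-defective.
2. Find a chain with exactly one unresolved candidate. Every edge is counted twice in the sum of the chain's results, so the parity of that sum determines the candidate. Repeat until all candidates are resolved.
3. Subtract the triples from each active chain. The parity of the sum over its first $j$ triangles determines the $j$th bridge. Subtract the bridges and solve each triangle from its three pairwise sums.

**Example 1.** For $L=3$ and $t=2$, a chain has pools
$$\{a,b,u_1\},\ \{a,c,u_2\},\ \{b,c,g\},\ \{d,e,g\},\ \{d,f,u_3\},\ \{e,f,u_4\},$$
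where the $u_j$ are triples. Suppose that the results are $(2,1,1,1,0,0)$ and that $u_1$ is the only candidate. The total is odd, so $u_1$ is defective. Subtracting it leaves $(1,1,1,1,0,0)$. The first three entries have odd sum, so $g$ is defective. The remainder $(1,1,0,0,0,0)$ shows that $a$ is the only other defective.

**Theorem 2.** *For every $L\ge3$ and $\delta>0$ there is $\gamma>0$ such that, for large $n$, a design with at most $\big(\frac9{3L+4}+\delta\big)n$ tests recovers every set of $K\le\gamma n$ defectives. Given the list of nonzero results, decoding takes $\mathcal O(K)$ operations.*

*Proof:* Choose $t$ so that $\frac{9t}{(3L+4)t-1}\le\frac9{3L+4}+\frac\delta2$. Take the least $G$ that accommodates $n$ items, and treat surplus items as non-defective. Choose $\gamma$ so that $2\gamma n\le G/(15F)^2$.

At most $3K$ chains are active, so Lemma 1 leaves at most $2K$ candidates. Any $u\ge1$ unresolved candidates occupy $3u$ slots in more than $3u/2$ chains. Some chain therefore contains exactly one of them, and the second phase never stalls. Only active chains are processed, and each has constant size. ■

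### B. Analysis

For $L\ge3$ define

$$\kappa=\frac43+\frac{\max\{7-L,0\}}9,\qquad c_L=\frac3{L+\kappa}=\min\Big\{\frac9{3L+4},\frac{27}{8L+19}\Big\},\tag{2}$$

and let $c_1=c_2=1$.

**Theorem 3.** *If $L$ is fixed and $\sqrt n\ln^2n\le K\le n/2$, then $m^*(n,K,L)\ge(c_L-o(1))n$.*

Together with Theorem 2, this gives our main conclusion.

**Corollary 1.** *If $L\ge7$ is fixed and $\sqrt n\ln^2n\le K=o(n)$, then $m^*(n,K,L)=\big(\frac9{3L+4}+o(1)\big)n$.*

The proof of Theorem 3 uses three lemmas. Call a nonzero $\mathbf z\in\{0,\pm1\}^n$ *undetectable* if every test $T$ satisfies one of the following:

- $\sum_{i\in T}z_i=0$;
- $T$ has at least $L$ items with $z_i\ne1$ and at least $L$ items with $z_i\ne-1$.

**Lemma 2.** *Let $m\le n$ and $\sqrt n\ln^2n\le K\le n/2$. There is a set $X$ of $o(n)$ items with the following property for large $n$. If an undetectable $\mathbf z$ has $\sum_iz_i=0$, and its support has size $\mathcal O(\ln^2n)$ and avoids $X$, then the design is not zero-error.*

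*Proof:* Let $D=40\sqrt n/\ln n$. Put each item in a set $W$ independently with probability $\ln^2n/(4\sqrt n)$. A pool larger than $D$ receives more than $10\ln n$ items in expectation. By the Chernoff and union bounds, we can fix $W$ so that $|W|\le\frac12\sqrt n\ln^2n$ and every such pool contains at least $L$ items of $W$.

Let $X$ consist of $W$ and the items lying in more than $\sqrt{n/\ln n}$ pools of size at most $D$. Counting incidences gives $|X|=\mathcal O(n/\sqrt{\ln n})$.

Let $Z$ be the support of $\mathbf z$, and start with $B=W$. For each pool of size at most $D$ that meets $Z$, add to $B$ any $L$ of its items outside $Z$, or all of them if there are fewer. This adds $\mathcal O(\sqrt n\ln^{3/2}n)=o(K)$ items. We can thus enlarge $B$ outside $Z$ to size $K-|Z|/2$.

The sets $B\cup\{i:z_i=1\}$ and $B\cup\{i:z_i=-1\}$ both have size $K$. Every test either has the same count on both or is saturated by both. ■

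A *cactus* will mean a connected graph whose cycles are odd and pairwise node-disjoint. A node on no cycle is *bare*. Let $\lambda$ be the number of bare nodes plus the sum of $|Q|-3$ over all cycles $Q$. A cactus with $v$ nodes has $(v-\lambda)/3$ cycles, so its number of edges is

$$e=\frac{4v}3-1-\frac\lambda3.\tag{3}$$

**Lemma 3.** *Let $\rho=\lceil1+\ln(2n)/\ln(1+\delta)\rceil$. Suppose that a graph has at most $2n$ edges, and no even cycle or figure-eight with at most $4\rho+2$ edges. Then one can delete at most $2\delta n$ edges so that every component is a cactus with a spanning tree of depth at most $\rho$.*

*Proof:* Grow a ball around any node until the number of edges leaving it is at most $\delta$ times the number inside. Before this happens, the number inside grows by a factor $1+\delta$ at each step, so the radius is at most $\rho$. Delete the leaving edges and repeat on the rest of the graph.

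In each ball, the fundamental cycles of a breadth-first tree have length at most $2\rho+1$, so they are odd. Two of them with exactly one common node would form a figure-eight. If two had more common nodes, their union would contain three internally disjoint paths with the same ends, and hence an even cycle. So the fundamental cycles are node-disjoint, and they are then the only cycles. ■

The third lemma concerns an abstract *system*. Each node $T$ has $c(T)\ge L$ slots, some of which may be empty. An item of *degree* $d$ occupies one slot in each of $d$ distinct nodes. Items of degree 1, 2 and 3 are called *terminals*, *edges* and *triples*.

**Definition 2.** A *flip* is a nonempty set of items of degree at most 3, with signs $\pm1$ that sum to zero at every node, such that:

1. a node containing a terminal meets at most four items of the flip;
2. a node containing an empty slot and a terminal of the flip meets exactly two items of the flip.

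These two conditions will let us represent pools that can saturate.

**Lemma 4.** *For $L\ge3$ and $\delta>0$ there is $\ell=\mathcal O(\ln^2n)$ such that every system with $N\le2n$ items and no flip of size at most $\ell$ satisfies*

$$3N\le\sum_T\big(c(T)+\kappa\big)+8\delta n.\tag{4}$$

*Proof:* We write $\sum_T(c(T)+\kappa)-3N$ as a sum of charges and then redistribute them. Every flip constructed below has $\mathcal O(\rho^2)$ items, which determines $\ell$.

**Step 1: Pieces and charges.** An item of degree zero is a flip. So is a pair of triples on the same nodes, and so is an even cycle or figure-eight with alternating signs.

Apply Lemma 3 to the graph of edges, and leave the slots of the deleted edges empty. This lowers $3N$ by at most $6\delta n$. Call the resulting components *pieces*. Two terminals in one piece, together with the path between them, would form a flip. A piece is *open* if it has a terminal and *closed* otherwise.

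Give each piece the charge $\sigma=4v/3-e$, reduced by 2 if it is open. By (3),

$$\sigma=\lambda/3+1\ \text{ (closed)},\qquad\sigma=\lambda/3-1\ \text{ (open)}.\tag{5}$$

Give charge 1 to each empty slot and $d-3$ to each item of degree $d\ge4$. Give each node $\max\{7-L,0\}$ *tokens* of charge $1/9$. Counting slots shows that the total charge is $\sum_T(c(T)+\kappa)-3N$, with $N$ counted after the deletion. It suffices to prove that this total is at least $-2\delta n$.

**Step 2: Absorbing inputs.** A triple with sign $s$ places an *input* $s$ at each of its nodes. A piece *absorbs* some inputs if they can be cancelled by giving signs to some of its edges and possibly its terminal. A trail with alternating signs absorbs two inputs at its ends. They must have equal signs if its length is odd, and opposite signs if its length is even.

Let $\chi(x)=\pm1$ record the parity of the depth of $x$ in the spanning tree of its piece. A *bare path* is a path, possibly of length zero, all of whose nodes are bare. We use three rules.

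- **(a)** An open piece absorbs any single input along a path to its terminal.
- **(b)** The tree path absorbs inputs $s$ at $x$ and $s'$ at $x'$ whenever $s\chi(x)=-s'\chi(x')$.
- **(c)** If two nodes of a piece are not joined by a bare path, inputs at these nodes are absorbed whatever their signs.

For (c), a shortest path between the nodes meets an odd cycle. We can change its parity by taking the other arc, or by inserting the cycle if they share only one node.

A nonempty set of signed triples whose inputs are absorbed in every piece extends to a flip. Rules (a)–(c) respect both conditions of Definition 2, as does absorption along two edge-disjoint paths without the terminal. The only other absorption we use is in the claim below.

Call a triple *blocked* in an open piece if all three of its nodes lie there, or if exactly two do and they are joined by a bare path of even length. An open piece absorbs the inputs of any one triple that is not blocked in it.

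**Step 3: Deficient pieces.** An open piece is *deficient* if it has no empty slot and either $\lambda\le2$, or $\lambda=3$ and it has a bare path with three nodes.

*Claim. Let $S$ be deficient.*

1. *If $\lambda=0$, then $S$ absorbs any three inputs of which two have equal signs and lie at distinct nodes.*
2. *If some triple is blocked in $S$, then $\lambda\ge2$, $v\ge3$, and there are two nodes $p,q$ that belong to every triple blocked in $S$.*

Contract the cycles of $S$ to obtain a tree, rooted at the terminal. Its vertices, which we call *blocks*, are cycles and bare nodes. Given three inputs, let $B$ be the deepest block whose subtree contains at least two of them.

*Case 1: The subtree contains exactly two inputs, or $B$ is bare.* Choose two inputs in the subtree. The third has a path to the terminal that is edge-disjoint from the trails used to join these two. So all three are absorbed, unless the chosen two are joined by a bare path of the wrong parity.

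*Case 2: $B$ is a cycle and its subtree contains all three inputs.* Join each input to $B$ by a shortest path, called its leg. The legs are edge-disjoint by the choice of $B$.

Suppose that some leg meets a cycle other than $B$. Order the three legs and the path from the terminal cyclically around $B$. Pair that leg with a neighboring leg, and pair the third leg with the terminal. The two pairs can be joined by edge-disjoint paths in $B$. The extra cycle corrects the parity of the first pair, so the inputs are absorbed.

Otherwise, all leg nodes outside $B$ are bare. If two inputs of equal sign lie at adjacent nodes of $B$, absorb them by that edge and route the third to the terminal without it.

In all these absorptions, the terminal's node is passed at most once by the first trail and is the end of the second. It thus meets at most four items, and it has no empty slot. Definition 2 is respected.

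If $\lambda=0$, there are no bare nodes and all cycles are triangles, so part 1 follows.

For part 2, a triple with three nodes in $S$ cannot be absorbed, since that would give a flip. Failure in Case 1 requires a bare path of positive even length, as does a triple blocked at exactly two nodes. Then $\lambda=3$, and the triple contains the ends $p,q$ of the unique such path.

Failure in Case 2 requires that no two inputs be adjacent on $B$. If $B$ is a pentagon, then $S$ has no bare nodes. All three inputs then lie on $B$, and two of them are adjacent. So $B$ is a triangle, and two inputs lie at bare nodes in different child subtrees of $B$. This is impossible when $\lambda=3$, because the bare nodes then form a path. Hence $\lambda=2$, and the triple contains the only two bare nodes $p,q$. This proves the claim.

**Step 4: Payments to deficient pieces.** Consider a triple that meets a deficient piece $S$ and is not blocked in $S$. If it met only open pieces and were blocked in none, it would give a flip. So it is one of the following:

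- a *link*, with one node in $S$ and two in closed pieces;
- a *tail*, with two nodes in $S$ and one in a closed piece;
- a *fork*, with one node in $S$, one in another open piece and one in a closed piece;
- a triple with one node in $S$ that is blocked in another open piece.

If $S$ has a tail, it selects one. Otherwise it selects one link if $\lambda\ge1$, or two links if $\lambda=0$, provided that it has this many. A piece that makes a selection is *served*. It receives $2/3$ for each selected triple, and an extra $1/3$ if $\lambda=0$ and it selected a tail.

An unserved deficient piece collects its tokens. It also receives $1/9$ for each of its slots held by an item of degree at least 3, except for links and triples blocked in $S$.

We check that every deficient piece gains at least

$$\max\{1-\lambda/3,\ 1/3\}.\tag{6}$$

This is clear for served pieces. In an unserved piece, the tokens and the slots held by items of degree at least 3 together number at least

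$$7v-2e-1=\tfrac{13}3v+1+\tfrac23\lambda.$$

If $\lambda=0$, this is at least 14, with at most one link and no blocked triple. If $\lambda\ge1$, it is at least 6 and there is no link. This proves (6) unless some triple is blocked in $S$.

In that case take $p,q$ from the claim. At the other $v-2$ nodes, edges and the terminal hold at most $2e-1\le(8v-13)/3<4(v-2)$ slots. So they hold at most three slots at some node $x\notin\{p,q\}$. This node has at least four further slots or tokens. A blocked triple there must have nodes $\{x,p,q\}$, and at most one triple does. Thus $S$ gains at least $3/9$, which proves (6).

**Step 5: Sources of the payments.** An item of degree $d\ge4$ pays for its own slots, which is possible because $d/9\le d-3$. The other payments come from three sources.

*(i) Open pieces pay for the triples blocked in them.* Each triple paid for by an open piece $P$ has two nodes in $P$, joined by an even bare path, and its third node in another open piece. We show that no node lies on three of these paths.

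For such a triple $u$, let $p_u$ be one end of its path and $y_u$ its node outside $P$. Among three triples, two, say $u$ and $u'$, have the same value of $\chi(p_u)\chi(y_u)$. Give them signs $\chi(p_u)$ and $-\chi(p_{u'})$.

If two paths in a tree intersect, their four ends can be joined by two edge-disjoint paths, each running from an end of the first to an end of the second. By (b), these paths absorb the inputs in $P$. The two outside inputs are absorbed by (b) if they lie in one piece, and by (a) otherwise. This is a flip.

Each path has at least three bare nodes, so $P$ pays for at most $2\lambda/3$ triples, at a cost of at most $2\lambda/27$. It pays nothing unless it has a bare path with three nodes. Every open piece therefore ends with nonnegative charge:

- With an empty slot, it has at least $\lambda/3$ available.
- If $\lambda\ge4$, then $\lambda/3-1\ge2\lambda/27$.
- If it is deficient, this follows from (5) and (6).
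- In the remaining case, $\lambda=3$, $\sigma=0$ and it pays nothing.

*(ii) Each closed piece $C$ spends at most $\sigma(C)/3$ locally.* It makes the first payment of $1/9$ for each fork that meets it. It also pays the extra $1/3$, if one is due, for a selected tail that meets it.

At most four forks meet $C$. Indeed, let a fork have node $h$ in $C$. Label each of its two open pieces by $\chi(h)\chi(y)$, where $y$ is its node in that piece. Suppose that two forks, with nodes $h,h'$ in $C$, have equal labels on every open piece that they share. Then the signs $\chi(h)$ and $-\chi(h')$ give a flip by (a) and (b). Hence any two forks disagree on some shared piece. A uniformly random labeling of the open pieces agrees with each fork with probability $1/4$, and these events are disjoint. This proves the bound.

If $\lambda(C)\ge1$, the forks cost at most $4/9\le\sigma(C)/3$. If $\lambda(C)=0$, rule (c) lets us choose the relative sign of two forks freely. They must then share both open pieces and have different products of labels. So there are at most two forks, costing at most $2/9\le\sigma(C)/3$.

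Now suppose that $C$ meets a tail selected by a piece $S$ with $\lambda(S)=0$. Joining this tail through $C$ to another selected tail, or to a fork, would give a flip. If the fork also meets $S$, this uses part 1 of the claim. So in this case $C$ pays only $1/3\le\sigma(C)/3$.

*(iii) The closed pieces pay the rest jointly.* What remains is $2/3$ for each selected link or tail, and a second $1/9$ for each fork whose two open pieces are both deficient and unserved. Call such a fork *double*.

Form a graph $H$ from the closed pieces by adding each of the $s$ selected links as an edge. However these links are signed, their owners absorb the resulting inputs by (a) or (c). A short even cycle or figure-eight in $H$ would therefore give a flip. By Lemma 3, deleting at most $2\delta n$ edges splits $H$ into cacti, say $r$ of them. Summing (3) over these cacti gives

$$s+r\le\sum_{C\text{ closed}}\sigma(C)+2\delta n.\tag{7}$$

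The owners of selected links, the owners of selected tails, and the open pieces of double forks form three disjoint families. Hence a cactus that meets a selected tail meets no other selected tail and no double fork, since the connecting path would give a flip. Any other cactus meets at most four double forks, by the labeling argument of (ii) applied to its spanning tree.

Tails and double forks thus cost at most $2/3$ per cactus. By (7), the remaining payments total at most

$$\tfrac23(s+r)\le\tfrac23\sum_{C\text{ closed}}\sigma(C)+2\delta n.$$

By (ii) and (iii), the closed pieces end with total charge at least $-2\delta n$. All other charges are nonnegative, and (4) follows. ■

*Proof of Theorem 3:* Suppose that a design has $m\le(c_L-\eta)n$ tests for a fixed $\eta>0$. Take $X$ from Lemma 2. It suffices to find a vector $\mathbf z$ as in that lemma.

First let $L\ge3$. We turn the design into a system.

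- A pool of size at most $L$ becomes a node with $L$ slots holding its items.
- Each of the $m'$ larger pools $T$ becomes a node with $L+3$ slots. It holds $\min\{|T|,L+2\}$ arbitrarily *reserved* items of $T$ and one new *virtual* terminal.

Delete the items of $X$. The system has $N=n+m'-o(n)$ items, and

$$3N-\sum_T\big(c(T)+\kappa\big)=3n-(L+\kappa)m-o(n)\ge3\eta n-o(n).$$

Lemma 4 with $\delta=\eta/8$ gives a flip of size at most $\ell$. Delete it together with all items in the nodes that it meets, and repeat. Each round deletes $\mathcal O(\ell)$ items, so we obtain $\ell+2$ disjoint flips, no two of which meet the same node.

Two of these flips have the same absolute sum of signs over their non-virtual items. Combine them, negating one if necessary so that the sums cancel, and drop the virtual items. This gives a nonzero $\mathbf z$ with $\sum_iz_i=0$, supported on at most $2\ell$ items outside $X$. It is undetectable:

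- If $|T|\le L$, the signs in $T$ sum to zero.
- If $|T|=L+1$, the node has an empty slot. Either the virtual terminal is unused and the signs in $T$ sum to zero, or exactly one item of $T$ is in the support.
- If $|T|\ge L+2$, the node meets at most four items of the flip, with sum zero. At most two of the $L+2$ reserved items therefore have each sign.

Now let $L=2$. Form a graph on the items, with an edge for each pool of size two and a loop for each pool of size one. Reserve three items in every larger pool. Discard each component that is not a tree, meets $X$, has more than $2/\eta$ items, or contains two reserved items of one pool.

Each small pool lowers the number of tree components by at most one, and each larger pool discards at most one. So at least $n-m-\eta n/2-o(n)=\Omega(n)$ trees remain. Give each tree alternating signs. Then $\Omega(n)$ of them have the same absolute sum. Since there are at most $3n$ reservations, one of these trees meets only $\mathcal O(1)$ reserved sets. We can therefore choose a second one that meets none of the same sets.

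Combine the two trees so that their sums cancel. The signs sum to zero in every small pool, and every larger pool has two items outside the support. So the resulting vector is undetectable.

Finally, results for $L=1$ are functions of results for $L=2$, so the same bound holds for $L=1$. ■

## V. Numerical Values

Table I evaluates the bounds of Theorems 2 and 3. Three is the smallest value of $L$ that saves a constant fraction of tests over individual testing.

| $L$ | 1, 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 | 16 |
|---|---|---|---|---|---|---|---|---|---|
| Lower bound | 1 | 0.628 | 0.529 | 0.458 | 0.403 | 0.360 | 0.321 | 0.265 | 0.173 |
| Upper bound | 1 | 0.692 | 0.563 | 0.474 | 0.409 | 0.360 | 0.321 | 0.265 | 0.173 |

TABLE I: Asymptotic number of tests per item for $\sqrt n\ln^2n\le K=o(n)$.

## VI. Conclusion

For fixed $L$ and $\sqrt n\ln^2n\le K=o(n)$, zero-error multilevel group testing needs a linear number of tests. The optimal number of tests per item tends to 1 for $L\le2$. For $L\ge7$ it tends to $9/(3L+4)$, and a sparse-graph code with a peeling decoder attains this value. We conjecture that the same construction is optimal for $3\le L\le6$, where our proof leaves a gap. We have also not determined the constant for $K$ of order $\sqrt n$.
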